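\documentclass[twoside,11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=0.93in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{palatino}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\expit}{expit}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Online V-Learning without Persistent Identifiability}
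\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Online V-learning re-estimates a treatment policy after each batch of data and deploys it on the same patients. For a fixed cohort, \citet{GK2026} prove consistency under persistent identifiability, a condition on matrices that the procedure itself generates. We ask whether the procedure sustains this condition, and what happens when it does not. Let $\gamma$ be the discount factor, and let $\kappa$ be one plus the largest $\chi^2$ divergence between two policies in the class. If $\gamma^2\kappa\le1$, persistent identifiability holds as soon as the features are persistently excited. For every logistic class with $\gamma^2\kappa>1$, there is a correctly specified finite model in which the procedure almost surely incurs linear regret. For a symmetric binary class and $\gamma=0.9$, the threshold is crossed once treatment probabilities can leave roughly $[0.38,0.62]$. Above it, the procedure can be trapped forever near the worst policies, even though an oracle deploying the optimal policy is uniformly identifiable. Nevertheless, the maximizer of the estimated value never converges to a wrong limit: it converges to the optimum or keeps making swings of an explicit minimum size. Finally, a singular-value safeguard removes the need for any identifiability assumption. It is consistent for every $\gamma$ and $\kappa$, and it supports inference with the oracle variance when the optimal policy has a unique invariant distribution.
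\end{abstract}

\section{Introduction}\label{sec:introduction}

A mobile health study may follow a few patients through thousands of treatment decisions. V-learning \citep{Luckett2020} is designed for such studies. It solves an importance-weighted Bellman equation for each candidate policy and selects the policy with the largest estimated value. In the online version, the selected policy assigns the next batch of treatments, and all data collected so far enter the next estimate.

\citet{GK2026} developed asymptotic theory for this procedure. With the cohort fixed, they show that the learned policy converges to the optimum under \emph{persistent identifiability}: the cumulative estimating matrices must stay uniformly nonsingular over the whole policy class. Their other assumptions concern the model, the design or an oracle experiment. This one concerns the realized trajectory, and hence the policies that the procedure chooses. Since those policies are all randomized, one might expect the condition to take care of itself. We ask whether it does, and whether learning requires it.

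The first answer is a sharp threshold, $\gamma^2\kappa=1$, where $\kappa$ measures the spread of the policy class. At or below it, persistent identifiability is equivalent to ordinary excitation of the features (Theorem~\ref{thm:below}). Above it, there are models in which a positive fraction of all batches receive a policy bounded away from the optimum, almost surely and for every cohort size (Theorem~\ref{thm:above}). There are also models that satisfy every other assumption of \citet{GK2026}, in which early bad luck confines the procedure permanently to nearly the worst policies (Theorem~\ref{thm:trap}). In all these models, every state is visited with positive frequency, so the failure is not a lack of exploration.

The second answer is that learning does not require the condition. It is enough that the matrix be well conditioned at the \emph{selected} policy, and this holds automatically if the selected policies settle down (Theorem~\ref{thm:dichotomy}). Two singular-value checks then give a procedure that is consistent and asymptotically normal with no identifiability assumption (Theorem~\ref{thm:safe}).

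Three ideas drive the proofs. First, a feature equal to the likelihood ratio of the recent treatments makes a Cauchy--Schwarz bound on the estimating matrix tight. This locates the threshold. Second, the estimated value can have a spurious peak at a singular policy, so that maximization seeks such policies out. Two policies can each make the other singular, which creates a trap. Third, the determinant of the estimating matrix is analytic in the policy parameter. One well-conditioned policy therefore forces the existence of usable policies close to every point of the class, including the optimum.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:online} sets out the procedure and assumptions. Section~\ref{sec:threshold} establishes the threshold, Section~\ref{sec:without} treats learning without identifiability, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendices.

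\section{Related Work}\label{sec:related}

\paragraph{V-Learning and Adaptive Data.} The offline theory of \citet{Luckett2020} assumes a positive-definiteness condition uniformly over the policy class. \citet{ZJM2022} study inference when an adaptive algorithm pools data across patients. The closest work is \citet{GK2026}. We use their model, their observation that the Bellman scores are martingale differences under any behavior policy, and their chaining argument for the value of the learned policy. Their simulations discard ill-conditioned candidates and keep the previous policy if none remains. Our safeguard refines that device, which their theory does not cover.

\paragraph{Invertibility in Off-Policy Evaluation.} The estimating matrix is that of off-policy least-squares temporal-difference learning. It is positive definite under on-policy sampling \citep{TVR1997}, but need not be otherwise \citep{Baird1995}. \citet{Kolter2011} shows that off-policy fixed points can have arbitrarily large errors, and \citet{AJX2020} give a realizable problem in which the value is not identified despite well-conditioned features. \citet{Perdomo2023} show that invertibility is necessary and sufficient for a broad class of linear estimators, and \citet{Amortila2026} identify the coverage parameter governing the error when it holds. For reversible chains, \citet{Overmars2025} give a sufficient bound on the discount factor for positive definiteness and report that it is not tight in their examples.

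These papers evaluate one policy from a fixed data distribution. Here the target is chosen by maximization and generates the next data. Our sufficient condition is a short extension of the argument of \citet{TVR1997}. The main content of Section~\ref{sec:threshold} is that this condition marks the exact boundary for the closed-loop procedure.

\paragraph{Learning in Closed Loop.} Certainty-equivalent control can converge to a suboptimal policy \citep{BV1979}. In adaptive pole placement, estimates are modified to keep them away from singular models \citep{LZ1994}, an idea similar in spirit to our safeguard. \citet{MM2026} study how the training policy affects the stability of linear Q-learning, and show that its limiting equations can have several solutions. In offline learning, pessimism replaces uniform coverage by coverage of a comparator policy \citep{Xie2021}. We assume invertibility at no policy, and obtain it near the optimum from deployment and analyticity.

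\section{Online V-Learning}\label{sec:online}

\subsection{Data and estimator}
The number of patients $n\ge1$ is fixed throughout. At time $t$, patient $i$ is in state $S_t^i\in\cS\subset\R^p$, receives treatment $A_t^i\in\cA=\{a_1,\ldots,a_K\}$, moves according to the kernel $P_{A_t^i}$, and obtains utility $U_t^i=u(S_{t+1}^i,A_t^i,S_t^i)$. The candidate policies are
\[
\pi_\beta(a_j;s)=\frac{\exp(s^\top\beta_j)}{\sum_{\ell=1}^K\exp(s^\top\beta_\ell)},\qquad \beta_K=0,\quad \beta=(\beta_1,\ldots,\beta_{K-1})\in\cB.
\]
For a policy $\mu$, put $P_\mu h(s)=\sum_a\mu(a;s)P_ah(s)$, and abbreviate $P_{\pi_\beta}$ to $P_\beta$. Let $V^\beta(s)$ be the expected total utility of $\pi_\beta$ from $s$, discounted by $\gamma\in(0,1)$.

Batch $k$ ends at time $T_k$, and $N_k=nT_k$. The behavior policy $\mu_t$ is a known policy $\pi^0$ in the first batch and $\pi_{\hat\beta_{k-1}}$ in batch $k\ge2$. We write $\P_k$ for the average over the $N_k$ pairs $(i,t)$ with $t\le T_k$. Inside such averages, $(S,A,U,S',\mu)$ stands for $(S_t^i,A_t^i,U_t^i,S_{t+1}^i,\mu_t)$. Given features $\Phi:\cS\to\R^q$ and weights $w(\beta)=\pi_\beta(A;S)/\mu(A;S)$, define
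\begin{align*}
\hat W_k(\beta)&=\P_k\bigl[w(\beta)\Phi(S)\{\Phi(S)-\gamma\Phi(S')\}^\top\bigr],&
\hat b_k(\beta)&=\P_k[w(\beta)U\Phi(S)],\\
\overline W_k(\beta)&=\P_k\bigl[\Phi(S)\{\Phi(S)-\gamma P_\beta\Phi(S)\}^\top\bigr],&
\sigma_k(\beta)&=\sigma_{\min}\{\hat W_k(\beta)\},
\end{align*}
and $\Lambda_k(\beta,\theta)=\hat b_k(\beta)-\hat W_k(\beta)\theta$.

Fix a symmetric positive definite matrix $\Omega$, deterministic $\lambda_k>0$ with $\lambda_k\to0$, and a reference distribution $R$ with $\nu=\int\Phi\,dR$. With the ridge penalty used by \citet{Luckett2020}, online V-learning computes
\begin{equation}\label{eq:procedure}
\begin{gathered}
\hat\theta_k(\beta)=\argmin_{\theta\in\R^q}\bigl\{\Lambda_k(\beta,\theta)^\top\Omega\Lambda_k(\beta,\theta)+\lambda_k\|\theta\|^2\bigr\},\\
\hat V_k(\beta)=\nu^\top\hat\theta_k(\beta),\qquad
\hat\beta_k\in\argmax_{\beta\in\cB}\hat V_k(\beta),
\end{gathered}
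\end{equation}
with any measurable choice of maximizer. Since $\lambda_k>0$, this is well defined even if some $\hat W_k(\beta)$ is singular. In that event, \citet{GK2026} instead deploy a fixed parameter $\bar\beta\in\cB$. We call this the \emph{default rule}. It is not in force unless we say so.

\subsection{Population target and assumptions}

\begin{assumption}[Design]\label{ass:design}
Batch lengths are deterministic, positive and bounded, and the initial states are i.i.d. Let $\cF_t$ be the history of all patients up to and including their states at time $t$. Given $\cF_t$, the pairs $(A_t^i,S_{t+1}^i)$ are independent, with laws $\mu_t(a;S_t^i)P_a(S_t^i,ds')$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:regular}
The set $\cS$ is compact, and $\cB$ is compact and convex with nonempty interior. The functions $\Phi$, $u$ and $\pi^0>0$ are continuous, and each $P_a$ maps continuous functions to continuous functions.
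\end{assumption}

\begin{assumption}[Linear values and unique optimum]\label{ass:linear}
For each $\beta\in\cB$, there is $\theta_\beta$ with $V^\beta=\Phi^\top\theta_\beta$. The function $M(\beta)=\nu^\top\theta_\beta$ has a unique maximizer $\beta^*$ in $\cB$.
\end{assumption}

\begin{assumption}[Persistent excitation]\label{ass:excitation}
Almost surely, $\lambda_*:=\liminf_k\lambda_{\min}\{\P_k[\Phi(S)\Phi(S)^\top]\}>0$.
\end{assumption}

Apart from convexity of $\cB$, Assumptions~\ref{ass:design}--\ref{ass:linear} are made by \citet{GK2026}. They make two more. The first is \emph{oracle identifiability}: for each $k$, the expectation of $\hat W_k(\beta)$ is nonsingular, uniformly in $\beta$, in the experiment that deploys $\pi_{\beta^*}$ after the first batch. The second is persistent identifiability,
\begin{equation}\label{eq:PI}\tag{PI}
\liminf_{k\to\infty}\inf_{\beta\in\cB}\sigma_{\min}\{\overline W_k(\beta)\}>0\quad\text{almost surely}.
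\end{equation}
We assume neither.

\begin{remark}\label{rem:excitation}
Condition \eqref{eq:PI} implies Assumption~\ref{ass:excitation}, because $\|z^\top\overline W_k(\beta)\|^2\le C\,\P_k[\{z^\top\Phi(S)\}^2]$ by the Cauchy--Schwarz inequality. Assumption~\ref{ass:excitation} can often be checked from the model alone, since all treatment probabilities are bounded away from zero. For example, it holds for linearly independent features on a finite state space in which every state can be reached from every other.
\end{remark}

\begin{lemma}[Estimation error]\label{lem:error}
Under Assumptions~\ref{ass:design}--\ref{ass:excitation}, the map $\beta\mapsto\theta_\beta$ is Lipschitz. For any rule that chooses the deployed parameters in $\cB$ from past data, almost surely:
\begin{enumerate}[label=(\roman*)]
\item $\sup_\beta\|\hat W_k(\beta)-\overline W_k(\beta)\|\to0$;
\item $\sup_\beta\|\Lambda_k(\beta,\theta_\beta)\|=O\{(\log N_k/N_k)^{1/2}\}$;
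\item for every $\delta>0$, $\hat V_k(\beta)-M(\beta)\to0$ uniformly over $\{\beta:\sigma_k(\beta)\ge\delta\}$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:online} for the proof. It does not use uniqueness of $\beta^*$, and part (i) uses only Assumptions~\ref{ass:design} and~\ref{ass:regular}.

\section{The threshold for persistent identifiability}\label{sec:threshold}

We measure the spread of the policy class by
\begin{equation}\label{eq:kappa}
\kappa(\beta,\beta')=\max_{s\in\cS}\sum_{a\in\cA}\frac{\pi_\beta(a;s)^2}{\pi_{\beta'}(a;s)},\qquad
\kappa=\max_{\beta,\beta'\in\cB}\kappa(\beta,\beta').
\end{equation}
The sum is one plus a $\chi^2$ divergence. The function $\kappa(\cdot,\cdot)$ is continuous and satisfies $\kappa(\beta,\beta)=1$. It can be computed before any data are collected.

\subsection{Consistency below the threshold}

\begin{lemma}[Local identifiability]\label{lem:local}
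Suppose Assumptions~\ref{ass:design}, \ref{ass:regular} and~\ref{ass:excitation} hold, with the deployed parameters chosen in $\cB$ by any rule based on past data. Almost surely, the following is true for every $\cU\subseteq\cB$ that contains the deployed parameter from some batch on. If $\rho:=\gamma\sup_{\beta,\beta'\in\cU}\kappa(\beta,\beta')^{1/2}\le1$, then
\[
\liminf_{k\to\infty}\inf_{\beta\in\cU}\sigma_k(\beta)
\]
is strictly positive and at least $(1-\rho)\lambda_*$.
\end{lemma}

\begin{theorem}[Automatic identifiability]\label{thm:below}
Under Assumptions~\ref{ass:design}--\ref{ass:excitation}, if $\gamma^2\kappa\le1$, then \eqref{eq:PI} holds and $\hat\beta_k\to\beta^*$ almost surely, with or without the default rule.
\end{theorem}

Appendix~\ref{app:below} contains both proofs. A product of $t$ importance weights, discounted by $\gamma^t$, has worst-case second moment $(\gamma^2\kappa)^t$. The theorem thus covers exactly the classes for which these moments stay bounded, so that discounting already offsets the curse of horizon \citep{Liu2018}.

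This range is narrow. For $K=2$, $\cB=-\cB$ and $b=\max_{s,\beta}|s^\top\beta|$, the maximum in \eqref{eq:kappa} occurs at opposite extreme probabilities, and
\begin{equation}\label{eq:binary}
\kappa=2\cosh b-1.
\end{equation}
At $\gamma=0.9$, the threshold is $b\approx0.48$. All treatment probabilities must then lie between about $0.38$ and $0.62$.

\subsection{Inconsistency above the threshold}

The range cannot be enlarged for any logistic class.

\begin{theorem}[Linear regret]\label{thm:above}
Let $\cS_0\subset\R^p$ be compact and equal to the closure of its interior. Let $\cB$ be as in Assumption~\ref{ass:regular}, and suppose that $\gamma^2\kappa>1$, with $\kappa$ computed over $\cS_0$. There are a model on a finite set $\cS\subset\cS_0$ with $q=p+1$ features, a constant batch length, and $\varepsilon>0$, such that for all $n$, $\pi^0$, $\Omega$ and $(\lambda_k)$, Assumptions~\ref{ass:design}--\ref{ass:excitation} hold and
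\[
\liminf_{k\to\infty}\frac1k\sum_{j=1}^k\{M(\beta^*)-M(\hat\beta_j)\}\ge\varepsilon\quad\text{almost surely}.
\]
The same holds under the default rule for any $\bar\beta\ne\beta^*$, with $\varepsilon$ depending on $\bar\beta$.
\end{theorem}

The proof, in Appendix~\ref{app:above}, uses the models of Appendix~\ref{app:cyclic}. Data generated by the optimal policy make the matrix of another policy singular. The ridge estimate at that policy exceeds every true value, so the procedure leaves the optimum. This happens whenever the share of past batches spent near the optimum is too high.

\subsection{Failure of oracle equivalence}

In Theorem~\ref{thm:above}, the optimal policy itself causes the singularity. The next result shows that a well-behaved oracle experiment is no protection. Let $\expit(x)=1/(1+e^{-x})$.

\begin{theorem}[A self-sustaining trap]\label{thm:trap}
Let $\cA=\{0,1\}$, $\pi_\beta(1;s)=\expit(\beta s)$, $\cB=[-b,b]$ and $\pi^0=\pi_0$, and suppose that $\gamma^2(2\cosh b-1)>1$. For every $\varepsilon\in(0,b)$, there are a model on a finite set $\cS\subset[-1,1]$ with five features and a constant batch length such that, for all $n$, $\Omega$ and $(\lambda_k)$:
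\begin{enumerate}[label=(\roman*)]
\item Assumptions~\ref{ass:design}--\ref{ass:excitation} hold, and $M$ is a strictly decreasing function of $|\beta|$;
\item oracle identifiability holds, with a lower bound on the singular values that is independent of $k$;
\item with positive probability, $|\hat\beta_k|>b-\varepsilon$ and $\min_\beta\sigma_k(\beta)=0$ for all large $k$.
\end{enumerate}
The same holds under the default rule with $\bar\beta=b$.
\end{theorem}

See Appendix~\ref{app:trap} for the proof. The procedure starts at the optimal policy and ends near the two worst ones. Data from either end of $\cB$ create a singular policy near the other end, which is then selected. In particular, \eqref{eq:PI} does not follow from the remaining assumptions of \citet{GK2026}, and their fixed-cohort consistency theorem is false without it.

\section{Asymptotics without persistent identifiability}\label{sec:without}

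We now allow any value of $\gamma^2\kappa$. The main tool is a deterministic inequality that transfers nonsingularity from one policy to the vicinity of any other.

\begin{lemma}[Propagation of identifiability]\label{lem:propagation}
Under Assumption~\ref{ass:regular}, for each $r\in(0,1)$ there are constants $c_r,m_r>0$, independent of $k$ and of the data, such that for all $\beta,\beta'\in\cB$,
\[
\max_{0\le z\le r}\sigma_k\{\beta+z(\beta'-\beta)\}\ge c_r\,\sigma_k(\beta')^{m_r}.
\]
\end{lemma}

The results of this section are proved in Appendix~\ref{app:without}.

\subsection{Consistency}

\begin{theorem}[No false convergence]\label{thm:dichotomy}
Under Assumptions~\ref{ass:design}--\ref{ass:excitation}, the procedure \eqref{eq:procedure} almost surely has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Along every subsequence on which $\sigma_k(\hat\beta_k)$ is bounded away from zero, $\hat\beta_k\to\beta^*$.
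\item Either $\hat\beta_k\to\beta^*$, or $(\hat\beta_k)$ has two limit points $\beta,\beta'$ with $\kappa(\beta,\beta')\ge\gamma^{-2}$.
\end{enumerate}
In particular, if $\hat\beta_k$ converges, then its limit is $\beta^*$.
\end{theorem}

Part (i) replaces an infimum over the class by one observable number per batch. Part (ii) shows that failure always takes the form of large recurring changes of policy. For example, in the trap of Theorem~\ref{thm:trap} with $\varepsilon$ small, $\hat\beta_k$ changes sign infinitely often. The default rule destroys this property: in the same trap it deploys the worst policy, $\bar\beta=b$, forever.

\subsection{Inference for a safeguarded procedure}

Algorithm~\ref{alg:safe} uses two thresholds,
\[
\tau_k=\frac1{1+\log N_k},\qquad \epsilon_k=\tfrac14N_k^{-1/4}\le\tau_k.
\]
The smaller one excludes spurious peaks. The larger one suspends updating when all policies are poorly conditioned, which lets on-policy data accumulate. The proof uses only that $\tau_k\to0$, that $\epsilon_k$ is of smaller order than every power of $\tau_k$, and that $\epsilon_k$ is of larger order than $(\log N_k/N_k)^{1/2}$.

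\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Safeguarded online V-learning}\label{alg:safe}
Choose any $\hat\beta_0\in\cB$ and set $\pi^0=\pi_{\hat\beta_0}$\;
\For{$k=1,2,\ldots$}{
Collect batch $k$ under $\pi_{\hat\beta_{k-1}}$\;
\eIf{$\max_{\beta\in\cB}\sigma_k(\beta)<\tau_k$}{
Set $\hat\beta_k=\hat\beta_{k-1}$\;
}{
Let $\hat\beta_k$ maximize $\check V_k(\beta)=\nu^\top\hat W_k(\beta)^{-1}\hat b_k(\beta)$ over $\{\beta\in\cB:\sigma_k(\beta)\ge\epsilon_k\}$\;
}
}
\end{algorithm}

Write $\xi(\beta,\theta)=w(\beta)\{U+\gamma\Phi(S')^\top\theta-\Phi(S)^\top\theta\}\Phi(S)$. When $\hat W_k(\hat\beta_k)$ is nonsingular, put $\check\theta_k=\hat W_k(\hat\beta_k)^{-1}\hat b_k(\hat\beta_k)$ and
\[
\hat\sigma_{V,k}^2=\P_k\bigl[\{\nu^\top\hat W_k(\hat\beta_k)^{-1}\xi(\hat\beta_k,\check\theta_k)\}^2\bigr].
\]

\begin{theorem}[Learning and inference without identifiability]\label{thm:safe}
Suppose Assumptions~\ref{ass:design}--\ref{ass:excitation} hold for Algorithm~\ref{alg:safe}.
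\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\hat\beta_k\to\beta^*$, and updating is suspended only finitely often.
\item Suppose also that $P_{\beta^*}$ has a unique invariant distribution $\eta^*$. Let $\E^*$ denote expectation for one transition with $S\sim\eta^*$ and $\mu=\pi_{\beta^*}$. Then $W^*=\E^*[\Phi(S)\{\Phi(S)-\gamma\Phi(S')\}^\top]$ is nonsingular and, as $k\to\infty$,
\[
\sqrt{N_k}\{\check V_k(\hat\beta_k)-M(\hat\beta_k)\}\xrightarrow{d}N(0,\sigma_V^2),\qquad
\sigma_V^2=\E^*\bigl[\{\nu^\top(W^*)^{-1}\xi(\beta^*,\theta_{\beta^*})\}^2\bigr].
\]
Moreover, $\sqrt{N_k}\{M(\beta^*)-M(\hat\beta_k)\}\to0$ in probability, and $\hat\sigma_{V,k}^2\to\sigma_V^2$ almost surely.
\end{enumerate}
\end{theorem}

The variance $\sigma_V^2$ is that of an oracle that knows $\beta^*$, deploys it, and evaluates only that policy. If $\sigma_V>0$, the interval $\check V_k(\hat\beta_k)\pm1.96\,\hat\sigma_{V,k}/\sqrt{N_k}$ has asymptotic coverage 95\% for both $M(\hat\beta_k)$ and $M(\beta^*)$, even with a single patient. The theorem applies to the models of Theorems~\ref{thm:above} and~\ref{thm:trap}, whose chains are finite and irreducible.

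\begin{remark}
The positive results use the logistic form only through three properties: continuity in $s$, a positive lower bound, and a uniformly bounded holomorphic extension in $\beta$ to a fixed complex neighborhood of $\cB$. They also hold, for example, for mixtures of finitely many fixed, continuous and positive policies.
\end{remark}

\section{Discussion}\label{sec:discussion}

Excitation of the features guarantees the consistency of online V-learning in every correctly specified model precisely when $\gamma^2\kappa\le1$. Policy classes that personalize treatment appreciably lie well beyond this threshold. For them, screening ill-conditioned policies is more than a numerical precaution: without it the procedure can fail, and with suitable thresholds no identifiability assumption is needed.

The negative results are worst-case constructions for the ridge penalty and exact maximization. They do not show how often failure occurs in applications, and we report no simulations. The positive results retain exact linear specification and are asymptotic. In particular, the constants in Lemma~\ref{lem:propagation} deteriorate as $r\downarrow0$, and we give no bound on the time that Algorithm~\ref{alg:safe} needs to approach the optimum. Finite-sample bounds, and versions of Theorem~\ref{thm:dichotomy} under approximate specification, remain open.

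\appendix

\section{Proof for Section~\ref{sec:online}}\label{app:online}

We use a quantitative form of Lemma~5.1 of \citet{GK2026}.

\begin{lemma}\label{lem:slln}
Let $X_t(z)$ be vector-valued martingale differences indexed by $z$ in a bounded subset of $\R^d$. Suppose that they are bounded and Lipschitz in $z$, with deterministic constants. There is $C$, depending only on these constants, the dimensions and the index set, such that for $T\ge2$,
\[
\P\Bigl\{\sup_z\Bigl\|\frac1T\sum_{t\le T}X_t(z)\Bigr\|>C\sqrt{\frac{\log T}{T}}\Bigr\}\le \frac C{T^2}.
\]
Hence the supremum is almost surely $O\{(\log T/T)^{1/2}\}$.
\end{lemma}

\begin{proof}
A $T^{-1}$-net of the index set has $O(T^d)$ points and approximates the supremum to within $O(T^{-1})$. Apply the Azuma--Hoeffding inequality to each coordinate at each point, and take a union bound. The last assertion follows from the Borel--Cantelli lemma.
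\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $r_a(s)=\int u(s',a,s)P_a(s,ds')$. The Bellman equations give
\[
V^\beta-V^{\beta'}=(I-\gamma P_\beta)^{-1}\sum_a\{\pi_\beta(a;\cdot)-\pi_{\beta'}(a;\cdot)\}(r_a+\gamma P_aV^{\beta'}),
\]
so $\beta\mapsto V^\beta$ is Lipschitz in the supremum norm. The features are linearly independent by Assumption~\ref{ass:excitation}. Thus $\theta\mapsto\|\Phi^\top\theta\|_\infty$ is a norm on $\R^q$, and $\theta_\beta$ is Lipschitz.

Given $\cF_t$, the time-$t$ terms of $\hat W_k(\beta)$ have as their means the time-$t$ terms of $\overline W_k(\beta)$. The time-$t$ terms of $\Lambda_k(\beta,\theta_\beta)$ have mean zero, by the Bellman equation. All terms are bounded and Lipschitz in $\beta$, so Lemma~\ref{lem:slln} gives (i) and (ii). Part (iii) follows from (ii), $\lambda_k\to0$, and
\[
\hat\theta_k(\beta)-\theta_\beta=(\hat W^\top\Omega\hat W+\lambda_kI)^{-1}\{\hat W^\top\Omega\Lambda_k(\beta,\theta_\beta)-\lambda_k\theta_\beta\},\qquad\hat W=\hat W_k(\beta).\qedhere
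\]
\end{proof}

\section{Proofs for Section~\ref{sec:threshold}}

\subsection{Below the threshold}\label{app:below}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $\langle h,h'\rangle_k=\P_k[h(S)h'(S)]$, with seminorm $\|\cdot\|_k$. For a unit vector $z\in\R^q$ and $\beta\in\cB$, put
\[
f=\Phi^\top z,\qquad Q=\gamma P_\beta,\qquad g=f-Qf,
\]
so that $z^\top\overline W_k(\beta)z=\langle f,g\rangle_k$.

Let $h$ be $f$ or $Q^jg$, with $j\ge0$ fixed. Then $h$ is bounded and Lipschitz in $(z,\beta)$ in the supremum norm. Apply Lemma~\ref{lem:slln} to $n^{-1}\sum_i\{h^2(S_{t+1}^i)-P_{\mu_t}h^2(S_t^i)\}$, and note that $\P_k[h^2(S')]-\|h\|_k^2=O(1/T_k)$. This gives
\begin{equation}\label{eq:stationary}
\P_k[P_\mu h^2(S)]=\|h\|_k^2+o(1),
\end{equation}
uniformly in $z$ and $\beta\in\cB$. Fix an outcome on which \eqref{eq:stationary} holds for every such $h$, Lemma~\ref{lem:error}(i) holds, and $\lambda_*>0$. The excluded null set does not depend on $\cU$.

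The Cauchy--Schwarz and Jensen inequalities give, pointwise in $s$,
\[
(P_\beta h)^2\le\Bigl\{\sum_a\frac{\pi_\beta(a;\cdot)^2}{\pi_{\beta'}(a;\cdot)}\Bigr\}\sum_a\pi_{\beta'}(a;\cdot)(P_ah)^2\le\kappa(\beta,\beta')P_{\beta'}h^2.
\]
Apply this with $\beta'$ equal to the deployed parameter, which lies in $\cU$ at all but finitely many times. By \eqref{eq:stationary},
\begin{equation}\label{eq:contraction}
\|Qh\|_k\le\rho\|h\|_k+o(1),
\end{equation}
uniformly in $z$ and $\beta\in\cU$. Taking $h=f$ gives $\langle f,g\rangle_k\ge(1-\rho)\lambda_*-o(1)$.

For strict positivity, including the case $\rho=1$, observe that
\[
2\langle f,g\rangle_k=\|g\|_k^2+\|f\|_k^2-\|Qf\|_k^2\ge\|g\|_k^2-o(1).
\]
Choose $m\ge1$ with $\gamma^m\sup_s\|\Phi(s)\|\le\lambda_*^{1/2}/2$. The identity $f=\sum_{j<m}Q^jg+Q^mf$ and \eqref{eq:contraction} give
\[
\lambda_*^{1/2}-o(1)\le\|f\|_k\le m\|g\|_k+\lambda_*^{1/2}/2+o(1).
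\]
Hence $\langle f,g\rangle_k\ge\lambda_*/(8m^2)-o(1)$. Finally, $\sigma_{\min}(W)\ge\min_{\|z\|=1}z^\top Wz$, and Lemma~\ref{lem:error}(i) transfers both bounds to $\hat W_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Lemma~\ref{lem:local} with $\cU=\cB$ and Lemma~\ref{lem:error}(i) give \eqref{eq:PI}. The default rule is therefore invoked only finitely often. By Lemma~\ref{lem:error}(iii), $\hat V_k\to M$ uniformly, so $M(\hat\beta_k)\to M(\beta^*)$. Since $M$ is continuous with a unique maximizer on a compact set, $\hat\beta_k\to\beta^*$.
\end{proof}

\subsection{Cyclic models}\label{app:cyclic}

Both counterexamples have the following form.

\paragraph{States.} The finite state space is divided into levels $0,\ldots,L-1$, and every transition raises the level by one, modulo $L$. Level $0$ is a single state $o$. All patients start there, and every state can be reached from it. Each batch has length $L$, so it consists of one cycle under one policy. Let $D$ be the set of states at levels below some $\ell_0\ge1$.

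Levels $\ell_0+1,\ldots,\ell_1$ contain $J\in\{1,2\}$ disjoint \emph{trees}, and possibly other states. A tree has one state for each word over $\cA$ of length at most $H$. It is entered only at its root, the empty word. At a word of length less than $H$, treatment $a$ appends the letter $a$. After a word of length $H$, the patient stays outside all trees for the rest of the cycle. Each of the last $m=L-1-\ell_1$ levels consists of one state.

\paragraph{Features.} Tree $j$ carries a function $f_j:\cA\to(0,\infty)$. Its feature $\psi_j$ vanishes off the tree, and at a word it equals the product of $f_j$ over the letters. We will take $f_j$ proportional to a ratio of two policies. Similar products appear, as weights rather than features, in emphatic traces \citep{SMW2016}.

For $x\in D\setminus\{o\}$, let $\phi_x$ be the indicator of $x$. Let $\phi_o$ equal $1$ at $o$, $0$ on the rest of $D$, and $\gamma^{L-\ell}$ on each level $\ell\ge\ell_0$. The vector $\Phi$ lists the $\phi_x$ and then the $\psi_j$. For every possible transition $s\to s'$,
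\begin{equation}\label{eq:harmonic}
\phi_x(s)=\gamma\phi_x(s')\qquad\text{if }s\notin D,\ x\in D.
\end{equation}
The features are linearly independent. Every state is visited in every batch with conditional probability bounded below, so Assumption~\ref{ass:excitation} follows from Lemma~\ref{lem:slln}. The continuity requirements of Assumption~\ref{ass:regular} are automatic on a finite set.

\paragraph{Utility and target.} Let $|u_0|\le1$, with $u_0(s',a,s)=0$ for $s\notin D$. We add a potential-based term \citep{NHR1999}:
\[
u(s',a,s)=u_0(s',a,s)-c\sum_j\{\psi_j(s)-\gamma\psi_j(s')\},\qquad c=6+\frac{10}{1-\gamma}.
\]
The distribution $R$ puts mass $1/2$ on $o$ and $1/(2J)$ on each root. If $V_0^\beta$ is the value function for $u_0$, then telescoping gives
\[
V^\beta=\sum_{x\in D}V_0^\beta(x)\phi_x-c\sum_j\psi_j,\qquad M(\beta)=\nu_oV_0^\beta(o)-\frac c2,
\]
where $\nu_o=\int\phi_o\,dR\in[1/2,1]$. Thus all value functions are linear in $\Phi$.

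\paragraph{Diagonal entries.} Let $\hat d_{j,k}(\beta)$ be $L$ times the diagonal entry of $\hat W_k(\beta)$ belonging to $\psi_j$. Let $d_j(\beta,\beta')$ be the expected sum of $\psi_j(\psi_j-\gamma P_\beta\psi_j)$ over one cycle under $\pi_{\beta'}$. It is continuous in $(\beta,\beta')$ and does not depend on $m$. Lemma~\ref{lem:slln}, applied to whole batches, gives
\begin{equation}\label{eq:average}
\sup_\beta\Bigl|\hat d_{j,k}(\beta)-\frac1{k-1}\sum_{i=1}^{k-1}d_j(\beta,\hat\beta_i)\Bigr|\to0\quad\text{almost surely}.
\end{equation}

To compute $d_j$, first suppose that all states of the tree have the treatment probabilities $p_\beta=\pi_\beta(\cdot;x_0)$ of one point $x_0$. Write $f=f_j$ and $p_\beta(f)=\sum_ap_\beta(a)f(a)$. Given entry, the mean of $\psi_j^2$ at depth $\ell$ is $p_{\beta'}(f^2)^\ell$. Moreover, $P_\beta\psi_j=p_\beta(f)\psi_j$ at depths less than $H$, and $P_\beta\psi_j=0$ at depth $H$. So $d_j$ is the probability of entry times
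\begin{equation}\label{eq:tree}
g(\beta,\beta')=\{1-\gamma p_\beta(f)\}\sum_{\ell=0}^{H-1}p_{\beta'}(f^2)^\ell+p_{\beta'}(f^2)^H.
\end{equation}
In an actual model, the states are distinct points near $x_0$. The function $d_j$ is jointly continuous in $(\beta,\beta')$ and in the locations of these finitely many states. Strict inequalities that hold on compact sets of $(\beta,\beta')$ therefore persist when the points are close enough to $x_0$. States whose locations are not specified are placed at arbitrary unused points.

\begin{lemma}[Singular policies attract the maximizer]\label{lem:attract}
If $m$ is large enough, depending only on the first $\ell_1+1$ levels, $\gamma$ and the policy class, then the following holds for the procedure \eqref{eq:procedure}. For every $\delta>0$ there is a deterministic $k_0$ such that $\min_j\hat d_{j,k}(\hat\beta_k)<\delta$ whenever
\begin{enumerate}[label=(\alph*)]
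\item $k\ge k_0$ and every state of $D$ has empirical frequency at least $\delta$;
\item at some $\beta^0\in\cB$, one $\hat d_{j,k}(\beta^0)$ is zero and the other, if $J=2$, is at least $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_0>0$ be a lower bound for the probabilities $\pi_\beta(a;s)$ on the first $\ell_1+1$ levels. There are no transitions between trees, so \eqref{eq:harmonic} gives the block form
\begin{equation}\label{eq:block}
\hat W_k(\beta)=\begin{pmatrix}\mathsf A&\mathsf E\\0&L^{-1}\diag\{\hat d_{j,k}(\beta)\}\end{pmatrix},\qquad
\mathsf A=\diag(\zeta_x)(I-\mathsf Q).
\end{equation}
Here $\zeta_x=\P_k[w(\beta)1\{S=x\}]\ge c_0\delta$, and $\mathsf Q_{xy}$ is $\gamma$ times a weighted average of $\phi_y(S')$ over the visits to $x$. Since $\sum_y\phi_y\le1$, the matrix $\mathsf Q$ is nonnegative with row sums at most $\gamma$. Thus $\|(I-\mathsf Q)^{-1}\|_\infty\le1/(1-\gamma)$.

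Let $\bar u_x\in[-1,1]$ be the weighted average of $u_0$ over the visits to $x$. By the definition of $u$,
\[
\hat b_k(\beta)=\hat W_k(\beta)\tilde\theta,\qquad\tilde\theta=(\tilde\theta_D,-c,\ldots,-c),\qquad\tilde\theta_D=(I-\mathsf Q)^{-1}\bar u.
\]
Therefore $\|\tilde\theta_D\|_\infty\le1/(1-\gamma)$ and, with $\hat W=\hat W_k(\beta)$,
\begin{equation}\label{eq:ridge}
\Bigl|\nu^\top\tilde\theta+\frac c2\Bigr|\le\frac1{1-\gamma},\qquad
\hat\theta_k(\beta)=(\hat W^\top\Omega\hat W+\lambda_kI)^{-1}\hat W^\top\Omega\hat W\tilde\theta.
\end{equation}
The $O(\cdot)$ terms below have deterministic constants.

If $\min_j\hat d_{j,k}(\beta)\ge\delta$, then \eqref{eq:block} bounds $\|\hat W^{-1}\|$, and \eqref{eq:ridge} gives
\begin{equation}\label{eq:regular-value}
\hat V_k(\beta)\le-\frac c2+\frac1{1-\gamma}+O(\lambda_k).
\end{equation}

Now take $\beta=\beta^0$, with $\hat d_{j,k}(\beta^0)=0$. Deleting the row and column of $\psi_j$ leaves a matrix with bounded inverse, so the $q-1$ largest singular values of $\hat W$ are bounded below. The kernel of $\hat W$ is spanned by $v=(-\alpha,e_j)$, where $\alpha=\mathsf A^{-1}\mathsf Ee_j$. By \eqref{eq:ridge}, $\hat\theta_k(\beta^0)$ is the orthogonal projection of $\tilde\theta$ onto $v^\perp$, up to $O(\lambda_k)$. Hence
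\begin{equation}\label{eq:singular-value}
\hat V_k(\beta^0)=\nu^\top\tilde\theta+\frac{\nu^\top v}{\|v\|^2}\,(c+\alpha^\top\tilde\theta_D)+O(\lambda_k).
\end{equation}

Only row $o$ of $\mathsf E$ is nonzero. Only levels $\ell_0,\ldots,\ell_1$ contribute to it, and $\phi_o\le\gamma^m$ there. After the first batch, the weights on these levels are at most $1/c_0$. Since $\zeta_o\ge c_0/L$,
\[
\|\alpha\|_\infty\le\frac{2(\ell_1+1)\|\psi_j\|_\infty}{c_0^2(1-\gamma)}\,\gamma^m+O(1/k).
\]
The coordinate of $\nu$ belonging to $\psi_j$ is $1/(2J)\ge1/4$. We can therefore choose $m$ so that, for all large $k$, $\nu^\top v/\|v\|^2\ge1/5$ and $|\alpha^\top\tilde\theta_D|\le1$. Since $(c-1)/5=1+2/(1-\gamma)$, \eqref{eq:ridge} and \eqref{eq:singular-value} yield
\[
\hat V_k(\beta^0)\ge-\frac c2+\frac1{1-\gamma}+1-O(\lambda_k).
\]
For large $k$ this exceeds the bound \eqref{eq:regular-value}. So no $\beta$ with $\min_j\hat d_{j,k}(\beta)\ge\delta$ is a maximizer.
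\end{proof}

In both constructions below, $m$ is chosen last, as in this lemma.

\subsection{Linear regret}\label{app:above}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
\emph{The optimum.} By continuity, there are $x_0\in\operatorname{int}\cS_0$ and $\beta^\dagger\in\cB$ such that, with $p_\beta=\pi_\beta(\cdot;x_0)$,
\[
\max_{\beta'\in\cB}\sum_a\frac{p_{\beta^\dagger}(a)^2}{p_{\beta'}(a)}>\gamma^{-2}.
\]
Necessarily $x_0\ne0$. Extend $o_1=x_0$ to a basis $o_1,\ldots,o_p$ of $\R^p$ contained in $\cS_0$. These states form levels $0,\ldots,p-1$, with $o=o_1$ and $\ell_0=p$.

The map $y(\beta)=(\pi_\beta(a;o_j))_{a,j}$ is injective, because its log odds determine the inner products of every $\beta_\ell$ with a basis. Let $Y$ be the convex hull of $y(\cB)$. The function $F(y)=\sum_ap_{\beta^\dagger}(a)^2/y_{a,1}$ is continuous and convex on the compact set $Y$, so it exceeds $\gamma^{-2}$ at some extreme point. The extreme points of $Y$ lie in $y(\cB)$, and the exposed points are dense among them \citep[Theorem~18.6]{Rockafellar1970}. Hence there are $\beta^*\in\cB$ and a vector $h$ such that
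\[
\kappa_0:=F\{y(\beta^*)\}>\gamma^{-2},
\]
and $\beta^*$ is the unique maximizer of $h^\top y(\beta)$.

Put $u_0(s',a,o_j)=\gamma^{1-j}h_{a,j}$, after scaling $h$ so that $|u_0|\le1$. Then $V_0^\beta(o)=h^\top y(\beta)/(1-\gamma^L)$, and $\beta^*$ is the unique maximizer of $M$.

\emph{The tree.} Level $p$ is a single state leading to the root of one tree. Take
\[
f=t\,p_{\beta^\dagger}/p_{\beta^*},\qquad(\gamma\kappa_0)^{-1}<t<\kappa_0^{-1/2}.
\]
Such a $t$ exists precisely because $\gamma^2\kappa_0>1$. Then $p_{\beta^*}(f^2)=t^2\kappa_0<1$ and $\gamma p_{\beta^\dagger}(f)=\gamma t\kappa_0>1$. By \eqref{eq:tree}, $g(\beta^\dagger,\beta^*)<0$ for large $H$. Also $g(\beta^*,\beta^*)>0$, since $p_{\beta^*}(f)\le p_{\beta^*}(f^2)^{1/2}<1$.

Place the tree states close to $x_0$. There are then $\delta>0$ and a relatively open neighborhood $\cU$ of $\beta^*$ such that
\[
d_1(\beta,\beta')\ge3\delta,\qquad d_1(\beta^\dagger,\beta')\le-3\delta\qquad(\beta,\beta'\in\cU).
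\]
Under the default rule, shrink $\cU$ to exclude $\bar\beta$. We may take $\delta\le1/L$, the frequency of each state of $D$.

\emph{The dynamics.} Let $I_k$ be the number of indices $1\le i<k$ with $\hat\beta_i\notin\cU$. By \eqref{eq:average} and boundedness of $d_1$, there is a constant $\varepsilon_0\in(0,1)$ such that, almost surely for all large $k$,
\[
I_k\le\varepsilon_0k\quad\Longrightarrow\quad\inf_{\cU}\hat d_{1,k}\ge\delta\ \text{ and }\ \hat d_{1,k}(\beta^\dagger)<0.
\]
In that case $\hat d_{1,k}$ has a zero on the segment from $\beta^*$ to $\beta^\dagger$. Lemma~\ref{lem:attract} gives $\hat\beta_k\notin\cU$. Under the default rule, $\hat\beta_k=\bar\beta\notin\cU$.

Thus, for large $k$, the quantity $I_k-\varepsilon_0k$ increases by $1-\varepsilon_0$ whenever it is nonpositive, and it never decreases by more than $\varepsilon_0$. Hence $\liminf I_k/k\ge\varepsilon_0$. The theorem follows with $\varepsilon=\varepsilon_0\min_{\beta\notin\cU}\{M(\beta^*)-M(\beta)\}>0$.
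\end{proof}

\subsection{The trap}\label{app:trap}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
\emph{Proof of (i).} Take $o=1$ and $\ell_0=2$. From $o$, treatment $1$ leads to the state $-1$, and treatment $0$ leads to the state $0$. Thus $D=\{1,-1,0\}$. From either state at level $1$, a coin independent of everything else sends the patient to $y_+$ with probability $2/3$ and to $y_-$ with probability $1/3$. Both lead to the same state at level $3$.

Put $u_0(y_\pm,1,-1)=\pm1$, and $u_0=0$ otherwise. Then
\[
V_0^\beta(o)=\frac{\gamma\expit(\beta)\expit(-\beta)}{3(1-\gamma^L)},
\]
which is strictly decreasing in $|\beta|$. Together with Appendix~\ref{app:cyclic}, this proves (i) for any choice of the remaining levels.

\emph{The two trees.} Since $1+\tanh^2(z/2)<2\cosh z-1$ for $z>0$, we can choose $x_0\in(0,1)$ with
\[
1+\tanh^2(bx_0/2)<\gamma^{-2}<2\cosh(bx_0)-1.
\]
Let $p_\beta=\pi_\beta(\cdot;x_0)$. Choose $b_1\in(b-\varepsilon,b)$ with $\kappa_1:=2\cosh(b_1x_0)-1>\gamma^{-2}$, and put
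\[
f=\frac{p_{b_1}}{\gamma\kappa_1\,p_{-b_1}}.
\]
Then $\gamma p_{b_1}(f)=1$ and $p_{-b_1}(f^2)=(\gamma^2\kappa_1)^{-1}<1$. Because $f(1)>f(0)$, both $p_\beta(f)$ and $p_\beta(f^2)$ increase strictly in $\beta$. Choose $b_2\in(0,b_1)$ with $p_{-b_2}(f^2)<1$. For large $H$, the function $g$ in \eqref{eq:tree} has three properties.
\begin{enumerate}[label=(\Alph*)]
\item If $\beta\le b_1$, then $g(\beta,\beta')>0$ for all $\beta'$, because $\gamma p_\beta(f)\le1$.
\item If $\beta'\le-b_2$, then $g(b,\beta')\le1-\gamma p_b(f)+p_{-b_2}(f^2)^H<0$.
\item For all $\beta$, $g(\beta,0)>0$. Indeed, put $y=p_0(f^2)$. Since $\sum_ap_\beta(a)^2/p_0(a)=1+\tanh^2(\beta x_0/2)<\gamma^{-2}$, the Cauchy--Schwarz inequality gives $\gamma p_\beta(f)\le\sqrt y$. Therefore
\[
g(\beta,0)\ge(1-\sqrt y)\sum_{\ell<H}y^\ell+y^H=\frac{1+y^{H+1/2}}{1+\sqrt y}>0.
\]
\end{enumerate}

Starting at level $3$, let the state record whether the next $G$ treatments are all $0$, all $1$, or mixed. If all are $0$, the patient enters tree $+$, with $f_+=f$. If all are $1$, the patient enters tree $-$, with $f_-(a)=f(1-a)$. Otherwise the patient follows a chain of states outside both trees. When all these states have treatment probabilities $p_\beta$,
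\[
d_+(\beta,\beta')=p_{\beta'}(0)^Gg(\beta,\beta'),\qquad d_-(\beta,\beta')=p_{\beta'}(1)^Gg(-\beta,-\beta').
\]
For $\beta'\le-b_2$,
\[
d_+(b,\beta')+d_-(-b,\beta')\le p_{\beta'}(0)^G\bigl\{g(b,\beta')+e^{-Gb_2x_0}\max|g|\bigr\}.
\]
By (B), this is negative for all such $\beta'$ once $G$ is large. By symmetry, the left side is also negative for $\beta'\ge b_2$.

Now place these states at distinct points close to $x_0$. For some $\delta>0$,
\begin{gather}
d_+(\beta,\beta')\ge2\delta\ \ (\beta\le b_1),\qquad d_-(\beta,\beta')\ge2\delta\ \ (\beta\ge-b_1),\qquad\text{for all }\beta',\label{eq:middle}\\
d_\pm(\beta,0)\ge2\delta\quad\text{for all }\beta,\label{eq:oracle}\\
d_+(b,\beta')+d_-(-b,\beta')\le-3\delta\quad\text{for }|\beta'|\ge b_2.\label{eq:ends}
\end{gather}
After choosing $m$, decrease $\delta$ so that $\delta\le\expit(-b)/(2L)$. This is at most half the conditional mean frequency of any state of $D$ in any batch.

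\emph{Proof of (ii).} The oracle deploys $\pi_0$ in every batch, so its expected matrix does not depend on $k$. This matrix has the form \eqref{eq:block}, with averages replaced by expectations. Its upper block is uniformly invertible, and so is its lower block by \eqref{eq:oracle}.

\emph{Proof of (iii): entering the trap.} Let $\P'$ be the law of the procedure when every coin selects $y_-$. Under $\P'$ the values are still linear in $\Phi$ and the features are still excited. The objective $M'$ is now strictly increasing in $|\beta|$.

By \eqref{eq:average}, \eqref{eq:block} and \eqref{eq:middle}, $\sigma_k$ is eventually bounded below on $[-b_1,b_1]$. Lemma~\ref{lem:error}(iii) gives $\hat V_k\to M'$ uniformly on that interval. Since $M'(b_1)>\max_{|\beta|\le b_2}M'(\beta)$, we have $|\hat\beta_k|>b_2$ for all large $k$, $\P'$-almost surely. This remains true under the default rule, because $\bar\beta=b$. Hence, for all large $k_1$,
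\begin{equation}\label{eq:enter}
\P'(|\hat\beta_k|>b_2\text{ for all }k\ge k_1)\ge\tfrac34.
\end{equation}

Let $\mathcal C_r$ be the event that all coins in the first $r$ batches select $y_-$. It has probability $3^{-nr}$. Given $\mathcal C_r$, the first $r$ batches have the same law as under $\P'$.

Let $\mathcal E$ be the event that, for every $k\ge k_1$, both suprema in \eqref{eq:average} are at most $\delta$ and every state of $D$ has frequency at least $\delta$. Given the deployed policy, the coins of a batch affect neither its visits to $D$ nor its contributions to $\hat d_{\pm,k}$. Lemma~\ref{lem:slln} therefore applies under $\P(\cdot\mid\mathcal C_r)$, with constants independent of $r$. Fix $k_1\ge k_0$ so large that \eqref{eq:enter} holds and $\P(\mathcal E\mid\mathcal C_r)\ge3/4$ for every $r$. For each $r\ge k_1$, the event
\[
\mathcal E_r=\mathcal E\cap\{|\hat\beta_k|>b_2\text{ for }k_1\le k\le r\}
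\]
then has probability at least $3^{-nr}/2$.

\emph{Proof of (iii): remaining in the trap.} Work on $\mathcal E_r$. Let $k>r$, and suppose that $|\hat\beta_i|>b_2$ for $k_1\le i<k$. By \eqref{eq:ends} and the definition of $\mathcal E$,
\[
\hat d_{+,k}(b)+\hat d_{-,k}(-b)\le-3\delta+Ck_1/r+2\delta,
\]
where $C$ depends only on $\delta$ and $\max|d_\pm|$. Fix $r$ so large that the right side is negative.

One of the two terms on the left is then negative. Suppose that it is the first; the other case is symmetric. By \eqref{eq:middle}, $\hat d_{+,k}\ge\delta$ on $[-b,b_1]$ and $\hat d_{-,k}\ge\delta$ on $[-b_1,b]$. So $\hat d_{+,k}$ has a zero $\beta^0\in(b_1,b)$, at which $\hat d_{-,k}\ge\delta$ and $\sigma_k(\beta^0)=0$. Lemma~\ref{lem:attract} gives $\min_\pm\hat d_{\pm,k}(\hat\beta_k)<\delta$, which forces $|\hat\beta_k|>b_1$. Under the default rule, $\hat\beta_k=b$.

By induction, $|\hat\beta_k|>b_1>b-\varepsilon$ and $\min_\beta\sigma_k(\beta)=0$ for all $k>r$ on $\mathcal E_r$.
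\end{proof}

\section{Proofs for Section~\ref{sec:without}}\label{app:without}

\begin{proof}[Proof of Lemma~\ref{lem:propagation}]
Put $\beta(z)=\beta+z(\beta'-\beta)$, and let $O$ be the set of complex $z$ at distance less than $\eta$ from $[0,1]$. By compactness, we can choose $\eta>0$ so that the exponents $s^\top\beta_\ell(z)$ have imaginary parts in $[-\pi/3,\pi/3]$ for all $z\in O$, $s$, $\ell$, $\beta$ and $\beta'$. The real part of the logistic denominator is then at least half the sum of the moduli of its terms. So $\pi_{\beta(z)}(a;s)$ is holomorphic on $O$, with modulus at most $2$.

The behavior probabilities are bounded below. Hence $\|\hat W_k\{\beta(z)\}\|\le C$ on $O$ for a deterministic $C$, and $F(z)=\det\hat W_k\{\beta(z)\}$ is holomorphic with $|F|\le C^q$.

We use the two-constants theorem \citep[Section~4.3]{Ransford1995}. It states that if a holomorphic function on a bounded domain has modulus at most $M_1$, and at most $M_0$ in the limit at a Borel part of the boundary, then its modulus at $z$ is at most $M_0^\omega M_1^{1-\omega}$. Here $\omega$ is the harmonic measure of that part, seen from $z$. Apply this on $O\setminus[0,r]$ at $z=1$, with the slit $[0,r]$ as the boundary part. Its harmonic measure $\omega$ is positive and depends only on $r$ and $\eta$. Since $\sigma_{\min}(W)^q\le|\det W|\le\sigma_{\min}(W)\|W\|^{q-1}$,
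\[
\sigma_k(\beta')^q\le|F(1)|\le C^{q(1-\omega)}\Bigl[C^{q-1}\max_{0\le z\le r}\sigma_k\{\beta(z)\}\Bigr]^\omega.
\]
This is the assertion, with $m_r=q/\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Fix an outcome on which the conclusions of Lemmas~\ref{lem:error} and~\ref{lem:local} hold.

\emph{Proof of (i).} Suppose that $\sigma_k(\hat\beta_k)\ge\delta$ along a subsequence, and fix $r\in(0,1)$. Lemma~\ref{lem:propagation}, with $\beta=\beta^*$ and $\beta'=\hat\beta_k$, gives $\beta_k'\in\cB$ such that
\[
\|\beta_k'-\beta^*\|\le r\operatorname{diam}(\cB),\qquad\sigma_k(\beta_k')\ge c_r\delta^{m_r}.
\]
Lemma~\ref{lem:error}(iii) applies at both $\hat\beta_k$ and $\beta_k'$. Since $M$ is Lipschitz, along the subsequence
\[
M(\hat\beta_k)=\hat V_k(\hat\beta_k)+o(1)\ge\hat V_k(\beta_k')+o(1)\ge M(\beta^*)-Cr+o(1),
\]
with $C$ independent of $r$. Letting $r\downarrow0$ gives $M(\hat\beta_k)\to M(\beta^*)$, and hence $\hat\beta_k\to\beta^*$, along the subsequence.

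\emph{Proof of (ii).} Suppose that $\gamma^2\kappa(\beta,\beta')<1$ for all limit points $\beta,\beta'$ of $(\hat\beta_k)$. The set of limit points is compact, so the same inequality holds on a neighborhood $\cU$ of it. This neighborhood contains $\hat\beta_k$ for all large $k$. Lemma~\ref{lem:local} gives $\liminf\sigma_k(\hat\beta_k)>0$, and part (i) applies to the whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
\emph{Proof of (i).} Call $k$ an update if $\max_\beta\sigma_k(\beta)\ge\tau_k$, and call $\beta$ admissible if $\sigma_k(\beta)\ge\epsilon_k$. There are almost surely infinitely many updates. Otherwise $\hat\beta_k$ eventually equals some $\beta_\infty$, and Lemma~\ref{lem:local} with $\cU=\{\beta_\infty\}$ gives $\liminf\sigma_k(\beta_\infty)>0$. Since $\tau_k\to0$, this is a contradiction.

Whenever $\hat W_k(\beta)$ is nonsingular,
\begin{equation}\label{eq:exact}
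\check V_k(\beta)-M(\beta)=\nu^\top\hat W_k(\beta)^{-1}\Lambda_k(\beta,\theta_\beta).
\end{equation}
By Lemma~\ref{lem:error}(ii), this tends to zero uniformly over admissible $\beta$. Fix $r\in(0,1)$. For large $k$ we have $c_r\tau_k^{m_r}\ge\epsilon_k$. At every sufficiently late update, Lemma~\ref{lem:propagation} therefore supplies an admissible point within $r\operatorname{diam}(\cB)$ of $\beta^*$. It follows that $M(\hat\beta_k)\ge M(\beta^*)-Cr-o(1)$ along the updates. Since $r$ is arbitrary and $\hat\beta_k$ is constant between updates, $\hat\beta_k\to\beta^*$.

Now apply Lemma~\ref{lem:local} to a small neighborhood $\cU$ of $\beta^*$. It gives $\liminf_k\inf_\cU\sigma_k>0$. Thus every large $k$ is an update at which $\beta^*$ is admissible.

\emph{Proof of (ii).} Let $\eta_k$ be the empirical distribution of the states up to time $T_k$. For continuous $h$, Lemma~\ref{lem:slln} gives $\P_k[P_\mu h(S)]-\eta_kh\to0$. By (i), $\eta_k(P_{\beta^*}h-h)\to0$. This holds almost surely for a countable dense set of functions $h$, and so for all continuous $h$. Since $P_{\beta^*}h$ is continuous, every weak limit point of $(\eta_k)$ is invariant. Compactness of $\cS$ and uniqueness of $\eta^*$ give $\eta_k\Rightarrow\eta^*$ almost surely.

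By Lemma~\ref{lem:error}(i) and the uniform Lipschitz continuity of $\hat W_k$, both $\hat W_k(\beta^*)$ and $\hat W_k(\hat\beta_k)$ converge to $W^*$. This matrix is nonsingular because $\liminf\sigma_k(\beta^*)>0$.

The rest follows the fixed-batch argument of \citet{GK2026}. Put $\mathbb G_k(\beta)=\sqrt{N_k}\,\Lambda_k(\beta,\theta_\beta)$, a normalized sum of bounded martingale differences. At $\beta^*$, its predictable covariance is $\P_k[\Gamma_\mu(S)]$, where
\[
\Gamma_\mu(s)=\Phi(s)\Phi(s)^\top\sum_a\frac{\pi_{\beta^*}(a;s)^2}{\mu(a;s)}\int\{u(s',a,s)+\gamma V^{\beta^*}(s')-V^{\beta^*}(s)\}^2P_a(s,ds').
\]
By (i), $\Gamma_{\mu_t}$ converges uniformly to $\Gamma_{\pi_{\beta^*}}$, which is continuous by Assumption~\ref{ass:regular}. The predictable covariance therefore converges almost surely to $\Gamma^*=\int\Gamma_{\pi_{\beta^*}}\,d\eta^*$. The martingale central limit theorem \citep[Corollary~3.1]{HH1980} and the Cram\'er--Wold device give $\mathbb G_k(\beta^*)\xrightarrow{d}N(0,\Gamma^*)$.

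By the Azuma--Hoeffding inequality, each coordinate of $\mathbb G_k(\beta)-\mathbb G_k(\beta')$ is sub-Gaussian with scale $C\|\beta-\beta'\|$, where $C$ does not depend on $k$. Dudley's entropy bound \citep[Corollary~2.2.8]{vdVW1996} gives, for small $\delta$,
\[
\sup_k\E\sup_{\|\beta-\beta^*\|\le\delta}\|\mathbb G_k(\beta)-\mathbb G_k(\beta^*)\|\le C'\delta\sqrt{\log(1/\delta)}.
\]
Hence $\mathbb G_k(\hat\beta_k)-\mathbb G_k(\beta^*)=o_\P(1)$.

Let $Z_k(\beta)=\sqrt{N_k}\{\check V_k(\beta)-M(\beta)\}$. By \eqref{eq:exact}, both $Z_k(\hat\beta_k)$ and $Z_k(\beta^*)$ equal $\nu^\top(W^*)^{-1}\mathbb G_k(\beta^*)+o_\P(1)$. This proves the normal limit. For large $k$, batch $k$ is an update and $\beta^*$ is admissible, so
\[
0\le\sqrt{N_k}\{M(\beta^*)-M(\hat\beta_k)\}\le Z_k(\hat\beta_k)-Z_k(\beta^*)=o_\P(1).
\]

Finally, $(\hat\beta_k,\check\theta_k)\to(\beta^*,\theta_{\beta^*})$ almost surely. Replacing these estimates by their limits changes the summands of $\hat\sigma_{V,k}^2$ by $o(1)$, uniformly in $(i,t)$. By Lemma~\ref{lem:slln},
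\[
\P_k[\xi(\beta^*,\theta_{\beta^*})\xi(\beta^*,\theta_{\beta^*})^\top]=\P_k[\Gamma_\mu(S)]+o(1)\to\Gamma^*.
\]
Thus $\hat\sigma_{V,k}^2\to\nu^\top(W^*)^{-1}\Gamma^*(W^*)^{-\top}\nu=\sigma_V^2$ almost surely.
\end{proof}

\end{document}
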